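\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}\,}
\newcommand{\ii}{\mathcal{I}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A square law for the I-divergence estimation of nonnegative moving averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
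\maketitle

\begin{abstract}
We determine how far one can improve on I-divergence minimization when a nonnegative moving average of fixed order is observed with multiplicative noise. The inputs are i.i.d., strictly positive and nonconstant, with finite variance. The noise satisfies moment and smoothness conditions that hold in the lognormal case. The local minimax error of each coefficient is governed by the $L^2$ norm of the share of the output due to a perturbation of that coefficient. It is attained by a convex reweighting of the criterion, and at a zero coefficient it can be of smaller order than $n^{-1/2}$, for $n$ observations. Once the sample is large enough to resolve the nonzero coefficients, the error of the I-divergence estimator of Finesso and Spreij is governed by the $L^1$ norm of the same share. Consequently, to estimate a strictly positive impulse response with a given relative accuracy, that estimator needs at most a constant times the square of the optimal sample size, and for some systems it does need the square. The same law holds for the largest relative asymptotic variance, with constants independent of the order. Examples show that longer records can increase the error of the I-divergence estimator polynomially, and that the law fails for inputs that are dependent in time.

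\medskip
{\small\textsl{AMS subject classification:} 62B10, 62C20, 62F12, 93B30, 93E12}
\end{abstract}

\section{Introduction}

In this paper we study the best accuracy with which a nonnegative impulse response $h^*=(h^*_0,\ldots,h^*_q)$ can be recovered from $m$ input/output records with time horizon $N$, when the outputs carry multiplicative noise. We compare it with the accuracy of the estimator $\hat h$ that minimizes Csisz\'ar's I-divergence \cite{cs1991}. This estimator was studied by Finesso and Spreij in \cite{fs2015} and, for fixed order $q$, in \cite{fs2019}. The latter paper shows that $\hat h$ is asymptotically normal with rate $n^{-1/2}$, where $n=(N+1)m$, at every fixed $h^*$ with strictly positive components. It gives no lower bounds, and does not say what happens when some coefficients are small or zero.

For i.i.d.\ strictly positive inputs, and under mild conditions on the noise, both questions have a simple answer. Add $r$ to the coefficient at lag $k$, and let $\pi_k(r)$ be the fraction of the noiseless output that is due to this addition, at a randomly chosen observation. Up to constant factors on the right hand sides,
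\begin{align*}
&\text{the local minimax error $r$ for $h^*_k$ solves}&\|\pi_k(r)\|_{L^2}&=n^{-1/2},\\
&\text{the error $r$ of $\hat h_k$ solves}&\|\pi_k(r)\|_{L^1}&=n^{-1/2}.
\end{align*}
The first statement holds for all $h^*$ with $h^*_0>0$ and all $N$ and $m$, and the error is attained by the algorithm of \cite{fs2019} with different weights. The second holds as soon as $n$ is large enough for $\hat h$ to resolve the nonzero coefficients. Since $\pi_k$ takes values in $[0,1]$, its $L^1$ norm lies between its $L^2$ norm and the square of that norm. This gives a \emph{square law}: for a given relative accuracy, the I-divergence costs at most a squaring of the sample size. We show that the square is attained, also for the input and noise distributions used in the experiments of \cite{fs2019}. For the dependent inputs admitted in \cite[Proposition~4.4]{fs2019} the cost can be arbitrarily larger.

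That $\hat h$ is inefficient is to be expected. It is a Poisson quasi-likelihood estimator applied to data whose variance is proportional to the squared mean, see \cite{wedderburn,gmt}. The classical bounds on the cost of wrong weights \cite{bw} involve the ratio of the extreme weights. In our model this ratio is infinite if the inputs can be arbitrarily small, and it is never bounded uniformly in $h^*$. The theory of parameters on a boundary in \cite{andrews,fz,lbs} rests on a quadratic approximation of the criterion. Here the Fisher information and the expected Hessian can both be infinite at the boundary. Rates faster than $n^{-1/2}$ are familiar in other nonregular models \cite{ih,dm}, where they come from an irregular noise density. Here the noise is smooth, and they come from observations whose mean is nearly zero. Efficient identification of finite impulse responses under an unknown noise density is the subject of \cite{liumu}.

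The principle that Hellinger distance determines optimal rates, and the two point argument, are taken from \cite{lecam,dl}. Our reweighted criterion is the Itakura--Saito distance \cite{is} with its arguments reversed. To our knowledge the coordinatewise rates, the $L^1$ description of the error of $\hat h$ and the square law are new.

The paper is organized as follows. Section~\ref{sec:problem} contains the model and three lemmas, and Section~\ref{sec:algorithm} the reweighted algorithm. In Section~\ref{sec:stats} we prove the bounds for both estimators and the square law, and we compute the rates at the boundary. Section~\ref{sec:examples} gives the examples that show sharpness.

\section{Problem statement and preliminary results}\label{sec:problem}

Let $N\geq q\geq1$, $m\geq1$ and $n=(N+1)m$. The data are inputs $U_{ij}$ and outputs $Y_{ij}$, for $0\leq i\leq N$ and $1\leq j\leq m$. Put $U_{ij}=0$ for $i<0$ and $X^{ij}=(U_{ij},\ldots,U_{i-q,j})^\top$. The moving average with impulse response $h\in\ch=\rr_+^{q+1}$ has outputs $h\cdot X^{ij}$. With $\ii(y||x)=y\log(y/x)-y+x$, the estimator $\hat h$ of \cite{fs2019} is the minimizer over $\ch$ of
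\[
F(h)=\sum_{ij}\ii(Y_{ij}||h\cdot X^{ij}).
\]
Let $\ch_0=\{h\in\ch:h_0>0\}$. The following is assumed everywhere, except that Example~\ref{ex:dependent} uses different inputs.

\begin{assumption}\label{ass}
For some $h^*\in\ch_0$ one has $Y_{ij}=(h^*\cdot X^{ij})\delta_{ij}$. The $U_{ij}$ and the $\delta_{ij}$ are mutually independent copies of random variables $u$ and $\delta$ respectively. Both $u$ and $\delta$ are strictly positive and nonconstant, with finite variance, and $\ee\delta=1$.
\end{assumption}

All data are then strictly positive, so $\hat h$ exists and is unique by \cite[Proposition~2.5]{fs2019}. Two further conditions are used only where stated. Both hold for lognormal noise.

\begin{cond}\label{cond:fisher}
The variable $\log\delta$ has an absolutely continuous density $f$, and $\mathcal J=\int (f')^2/f<\infty$.
\end{cond}

\begin{cond}\label{cond:inverse}
$\ee\delta^{-2}<\infty$.
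\end{cond}

\begin{problem}
For given $h^*$, $N$, $m$ and $k$, find the smallest error with which $h^*_k$ can be estimated, and compare it with the error of $\hat h_k$.
\end{problem}

Unless stated otherwise, the positive constants $c$, $C$ and those implied by $\asymp$ depend only on $q$ and on the laws of $u$ and $\delta$. They do \emph{not} depend on $h^*$, $N$ or $m$. For a vector $v$ we write $|v|=\sum_k|v_k|$ and $|v|_\infty=\max_k|v_k|$, and $e_k$ is the unit vector at lag $k$.

Let $P_nf=n^{-1}\sum_{ij}f(X^{ij},\delta_{ij})$ and $Pf=\ee P_nf$, and write $\|\cdot\|_p$ for the norm of $L^p(P)$. Under $P$ we can represent $X$ by $X_k=u_k1_{\{\tau\geq k\}}$. Here $\tau$ is uniform on $\{0,\ldots,N\}$, the $u_k$ are copies of $u$, and $\tau,u_0,\ldots,u_q,\delta$ are independent. Note that $P(\tau\geq q)\geq1/(q+1)$. With $S=h^*\cdot X$, $r\geq0$ and $p\in\{1,2\}$, define
\[
\pi_k(r)=\frac{rX_k}{S+rX_k},\qquad \phi_{k,p}(r)=\|\pi_k(r)\|_p,\qquad
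\beta_p=\min_{k:\,h^*_k>0}\Big\|\frac{h^*_kX_k}{S}\Big\|_p .
\]
The functions $\phi_{k,p}$ are continuous and strictly increasing. The number $\beta_p$ measures the smallest share of the output that comes from a lag with nonzero coefficient. All shares lie in $[0,1]$, so
\begin{equation}\label{eq:interp}
\beta_2^2\leq\beta_1\leq\beta_2,
\end{equation}
and for $\epsilon>0$
\begin{equation}\label{eq:relative}
\frac{\epsilon}{1+\epsilon}\Big\|\frac{h^*_kX_k}{S}\Big\|_p\leq\phi_{k,p}(\epsilon h^*_k)\leq\epsilon\Big\|\frac{h^*_kX_k}{S}\Big\|_p .
\end{equation}

The first lemma says that independent inputs cannot cancel each other, even on the rare event that the output is small.

\begin{lemma}\label{lem:cancel}
Let $b\in\ch_0$, $v\in\rr^{q+1}$, $0\leq k,l\leq q$, and $p,s\in\{1,2\}$ with $p\leq s$. Put $B_k=b_k+\sum_{j\neq k}b_jX_j$. With constants that depend only on the law of $u$, and whatever the law of $\tau$,
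\begin{align}
P\frac{X_k^s}{(b\cdot X)^p}&\asymp P\frac{1_{\{\tau\geq k\}}}{B_k^p},\label{eq:c1}\\
P\frac{|v\cdot X|^s}{(b\cdot X)^p}&\geq c\,|v_k|^s\,P\frac{X_k^s}{(b\cdot X)^p},\label{eq:c2}\\
P\frac{X_kX_l}{b\cdot X}&\leq C\,P\frac{X_k}{b\cdot X}.\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\tau$ and on the $u_j$ with $j\neq k$. If $\tau\geq k$, then
\[
(u_k\wedge1)B_k\leq b\cdot X\leq(u_k\vee1)B_k .
\]
This gives \eqref{eq:c1}, because $u^s/(u\wedge1)^p\leq(u\vee1)^2$ is integrable.

For \eqref{eq:c2} we may take $v_k\neq0$. On $\{\tau\geq k\}$ we have $|v\cdot X|=|v_k||u_k-a|$, with $a$ fixed by the conditioning. The function $a\mapsto\ee[|u-a|^s/(u\vee1)^p]$ is continuous, tends to infinity with $|a|$, and is strictly positive because $u$ is nonconstant. It is therefore bounded away from zero, and \eqref{eq:c2} follows from \eqref{eq:c1}.

For $l=k$, \eqref{eq:c3} follows from \eqref{eq:c1}. For $l\neq k$, the ratio $X_k/(b\cdot X)$ is nonincreasing in $u_l$, hence nonpositively correlated with $u_l$ given the other variables. So \eqref{eq:c3} holds with $C=\ee u$.
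\end{proof}

For $g,h\in\ch_0$ put
\[
d_p(g,h)=\Big\|\frac{(g-h)\cdot X}{(g+h)\cdot X}\Big\|_p,\qquad w_h=\frac{(h-h^*)\cdot X}{(h+h^*)\cdot X}.
\]
The $d_p$ satisfy the triangle inequality, since $|x-y|/(x+y)=\tanh|\frac12\log(x/y)|$ and $\tanh$ is increasing and subadditive on $\rr_+$. They split over the coordinates in the following sense.

\begin{lemma}\label{lem:split}
For $p\in\{1,2\}$ and $h\in\ch_0$,
\[
d_p(h,h^*)\asymp\max_k\phi_{k,p}(|h_k-h^*_k|).
\]
For every $t>0$ there is a function $\bar w_t$ of $X$, with values in $[0,1]$, such that $\|\bar w_t\|_p\leq Ct$ and $|w_h|\leq\bar w_t$ whenever $d_p(h,h^*)\leq t$.
\end{lemma}

\begin{proof}
Let $\Delta=h-h^*$, $b_k=h^*_k+|\Delta_k|$ and $\Pi=\sum_k|\Delta_k|X_k/(b\cdot X)$. Then $b/2\leq h+h^*\leq2b$ componentwise, and
\[
\max_k\pi_k(|\Delta_k|)\leq\Pi\leq\sum_k\pi_k(|\Delta_k|).
\]
Clearly $|w_h|\leq2\Pi$. Conversely, \eqref{eq:c2} with $s=p$, applied to each $k$, gives $\|w_h\|_p\geq c\|\Pi\|_p$. This proves the first assertion.

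If $d_p(h,h^*)\leq t$, it follows that $|\Delta_k|\leq\rho_k:=\sup\{r:\phi_{k,p}(r)\leq Ct\}$. Set $\pi_k(\infty)=1_{\{X_k>0\}}$. Monotone convergence gives $\|\pi_k(\rho_k)\|_p\leq Ct$, and we can take $\bar w_t=1\wedge2\sum_k\pi_k(\rho_k)$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $f_h(X,\delta)$ depend continuously on $h$ in a subset of $\ch_0$. Suppose that each $f_h$ is a ratio of polynomials of degree at most three, with positive denominator, and that $|f_h|\leq\bar f$. Then
\[
\ee\sup_h|(P_n-P)f_h|\leq C\|\bar f\|_2/\sqrt n .
\]
Moreover, $\var(P_nf)\leq C\|f\|_2^2/n$ for every $f\in L^2(P)$.
\end{lemma}

\begin{proof}
Divide the observations into $2q+1$ groups: one for each time $i<q$, and one for each residue class modulo $q+1$ of the times $i\geq q$. Within a group they are i.i.d.

The subgraphs of the $f_h$ are positivity sets of polynomials of degree at most four in $q+3$ variables. They therefore form a VC class whose index is bounded in terms of $q$ \cite[Lemmas~2.6.15 and~2.6.18]{vw}. For such a class and $M$ i.i.d.\ observations, the expected supremum of the absolute centred sum is at most $C(M\ee\bar f^2)^{1/2}$ \cite[Theorems~2.6.7 and~2.14.1]{vw}. Adding over the groups and using the Cauchy--Schwarz inequality gives the first bound. The second follows in the same way from the variances of the group sums.
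\end{proof}

We will often use the vector $\xi=P_n[(\delta-1)X]$. It does not involve $h^*$, and it satisfies $\ee\xi=0$ and $\ee|\xi|^2\leq C/n$.

\section{The algorithm}\label{sec:algorithm}

We divide each term of $F$ by the observed output, which gives
\[
\tilde F(h)=\sum_{ij}\frac{\ii(Y_{ij}||h\cdot X^{ij})}{Y_{ij}}=\sum_{ij}\ii\Big(1\,\Big|\Big|\,\frac{h\cdot X^{ij}}{Y_{ij}}\Big).
\]
The $X^{ij}$ span $\rr^{q+1}$, so $\tilde F$ is strictly convex and coercive on $\ch_0$, while it is infinite for $h_0=0$. It has a unique minimizer $\bar h\in\ch_0$. The weights bias the scale of $\bar h$, which we restore by matching the total output.

\begin{algorithm}\label{alg}
Choose $h^0$ with strictly positive components and iterate, for $k=0,\ldots,q$,
\[
h^{t+1}_k=\frac{h^t_k}{\sum_{ij}U_{i-k,j}/Y_{ij}}\ \sum_{ij}\frac{U_{i-k,j}}{h^t\cdot X^{ij}} .
\]
With $\bar h=\lim_th^t$, return
\[
\tilde h=\frac{\sum_{ij}Y_{ij}}{\sum_{ij}\bar h\cdot X^{ij}}\ \bar h .
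\]
\end{algorithm}

This is the usual multiplicative iteration for minimizing $\ii(y||Ah)$, with $y$ the vector of ones and $A$ the matrix with rows $X^{ij}/Y_{ij}$. For positive $y$ and nonnegative $A$ without zero rows or columns, that iteration converges to a minimizer from every strictly positive starting point \cite{ct,vsk}. So the limit is indeed the minimizer of $\tilde F$. An iteration costs the same as in \cite{fs2019}, and no knowledge of the laws of $u$ and $\delta$ is needed.

\begin{lemma}\label{lem:basic}
Assume Condition~\ref{cond:inverse}. Put $\kappa=\ee\delta^{-1}$, $\eta=1/(\kappa\delta)$ and $g=\kappa\bar h$. Then $P_n[w_g^2+2(\eta-1)w_g]\leq0$.
\end{lemma}

\begin{proof}
The vector $g$ minimizes $P_n[\eta\,h\cdot X/S-\log(h\cdot X)]$ over $h\in\ch_0$. The derivative at $g$ in the direction $h^*-g$ is thus nonnegative. With $w=w_g\in(-1,1)$ this reads
\[
0\geq P_n\Big[\eta\frac{(g-h^*)\cdot X}{S}-\frac{(g-h^*)\cdot X}{g\cdot X}\Big]=P_n\Big[\eta\frac{2w}{1-w}-\frac{2w}{1+w}\Big].
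\]
Now use $2w/(1-w)\geq2w$ and $2w/(1+w)\leq2w-w^2$.
\end{proof}

\section{Statistics}\label{sec:stats}

We first find the optimal error and then the error of $\hat h$. The remaining subsections compare the two.

\subsection{The optimal error}

Write $\pp_h$ for the law of the data when the impulse response is $h$.

\begin{theorem}\label{thm:lower}
Assume Condition~\ref{cond:fisher}. Let $r>0$ and $h'=h^*+re_k$. The total variation distance between $\pp_{h^*}$ and $\pp_{h'}$ is at most $C\sqrt n\,\phi_{k,2}(r)$. Hence every estimator $Z$, even one that uses the laws of $u$ and $\delta$ and the other coefficients, satisfies
\[
\pp_{h^*}(|Z-h^*_k|\geq r/2)+\pp_{h'}(|Z-h'_k|\geq r/2)\geq1-C\sqrt n\,\phi_{k,2}(r).
\]
\end{theorem}

\begin{proof}
Given the inputs, the $\log Y_{ij}$ are independent. Replacing $h^*$ by $h'$ shifts each of them by $t=-\log(1-\pi_k(r))$, evaluated at $X^{ij}$. The squared Hellinger distance caused by this shift is
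\[
\int\big(\sqrt{f(x-t)}-\sqrt{f(x)}\big)^2dx\leq\min\{2,\mathcal Jt^2/4\}\leq C\pi_k(r)^2 .
\]
Squared Hellinger distance is subadditive over products. Averaging over the inputs, we find that it is at most $Cn\phi_{k,2}(r)^2$ for the full data. Total variation is bounded by Hellinger distance. The last assertion follows because $|Z-h^*_k|<r/2$ and $|Z-h'_k|<r/2$ exclude each other.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume Condition~\ref{cond:inverse}. For all $h^*\in\ch_0$, $N$, $m$ and $K\geq1$, the output of Algorithm~\ref{alg} satisfies
\[
\pp\Big(\max_k\phi_{k,2}(|\tilde h_k-h^*_k|)>\frac K{\sqrt n}\Big)\leq\frac CK .
\]
\end{theorem}

\begin{proof}
We may assume $K\leq\sqrt n$. By Lemma~\ref{lem:split} it suffices to prove the bound with $d_2(\tilde h,h^*)$ in place of the maximum.

Let $g$ and $\eta$ be as in Lemma~\ref{lem:basic}, and let $f_h=w_h^2+2(\eta-1)w_h$. Then $Pf_h=d_2(h,h^*)^2$. The functions $f_h$ with $d_2(h,h^*)\leq2t$ have the envelope $(3+2\eta)\bar w_{2t}$, whose $L^2$ norm is at most $Ct$. If $t<d_2(g,h^*)\leq2t$, then $(P-P_n)f_g\geq t^2$ by Lemma~\ref{lem:basic}. By Lemma~\ref{lem:max} and Markov's inequality this has probability at most $C/(t\sqrt n)$. Summing over $t=2^jK/\sqrt n$, $j\geq0$, gives
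\begin{equation}\label{eq:g}
\pp\big(d_2(g,h^*)>K/\sqrt n\big)\leq C/K .
\end{equation}

It remains to treat the rescaling. Let $\Delta=g-h^*$ and $b=g+h^*$. Since $\tilde h=g\,P_n[\delta S]/P_n[g\cdot X]$, we have
\[
d_2(\tilde h,g)=\frac{|P_n[\delta S-g\cdot X]|}{P_n[\delta S+g\cdot X]}
\leq\frac{|h^*|\,|\xi|+|\Delta|\,P_n|X|}{|b|\min_kP_n[(\delta\wedge1)X_k]} .
\]
By \eqref{eq:c2}, for every $k$,
\[
d_2(g,h^*)\geq d_1(g,h^*)\geq c\,\frac{|\Delta_k|}{|b|}\,P\frac{X_k}{|X|}\geq c\,\frac{|\Delta_k|}{|b|}.
\]
By Chebyshev's inequality, $P_n|X|\leq C$ and $\min_kP_n[(\delta\wedge1)X_k]\geq c$ outside an event of probability at most $C/n\leq C/K$. Outside that event, $d_2(\tilde h,g)\leq C(|\xi|+d_2(g,h^*))$. The triangle inequality, \eqref{eq:g} and $\ee|\xi|^2\leq C/n$ finish the proof.
\end{proof}

\begin{remark}
The two theorems match. The error cannot be kept below $r/2$, with high probability at both $h^*$ and $h'$, if $\sqrt n\,\phi_{k,2}(r)$ is small. The estimator $\tilde h_k$ keeps it below $s$ if $\sqrt n\,\phi_{k,2}(s)$ is large. It does so at both points, because for $s\geq r$ replacing $h^*$ by $h'$ changes $\phi_{k,2}(s)$ by at most a factor two.
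\end{remark}

\subsection{The error of the I-divergence estimator}

Let $\ck=\{h\in\ch:h\geq h^*/2\}$, the inequality being componentwise.

\begin{theorem}\label{thm:idiv}
There are constants $c$, $n_0$ and a function $\gamma(K)$, which tends to zero as $K\to\infty$, such that the following holds for all $h^*\in\ch_0$, $N$ and $m$. Like $c$, the quantities $n_0$ and $\gamma$ depend only on $q$ and the laws of $u$ and $\delta$.
\begin{enumerate}
\item[(i)] If $\sqrt n\,\beta_1>3K$, then with probability at least $1-\gamma(K)$
\[
\hat h\in\ck\quad\text{and}\quad\max_k\phi_{k,1}(|\hat h_k-h^*_k|)\leq K/\sqrt n .
\]
\item[(ii)] If $n\geq n_0$, then for each $k$, with probability at least $c$,
\[
\hat h\notin\ck\quad\text{or}\quad\phi_{k,1}(|\hat h_k-h^*_k|)\geq c/\sqrt n .
\]
\end{enumerate}
\end{theorem}

The errors of different coordinates can be of different orders, and the expected Hessian at $h^*$ can be infinite. We therefore work with the exact gradient instead of a Taylor expansion. For $h\in\ck$ and $\Delta=h-h^*$, put
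\[
z_h=\frac{\Delta\cdot X}{h\cdot X},\qquad\Psi_n(h)=P_n[\delta Xz_h],\qquad\Psi(h)=P[Xz_h].
\]
Then
\begin{equation}\label{eq:gradient}
n^{-1}\nabla F(h)=P_n\Big[X\Big(1-\frac{\delta S}{h\cdot X}\Big)\Big]=\Psi_n(h)-\xi .
\end{equation}
The next lemma is the main step. It inverts $\Psi$ one coordinate at a time, in decreasing order of the errors.

\begin{lemma}\label{lem:invert}
Let $h\in\ck$. Then $|\Psi(h)|\leq Cd_1(h,h^*)$. If $A\subset\{0,\ldots,q\}$ and $\sigma\geq0$ are such that $\Delta_l\Psi_l(h)\leq\sigma|\Delta_l|$ for all $l\in A$, then
\[
d_1(h,h^*)\leq C\Big(\sigma+\sum_{l\notin A}\phi_{l,1}(|\Delta_l|)\Big).
\]
\end{lemma}

\begin{proof}
Let $a_l=P[|\Delta_l|X_l/(h\cdot X)]$. On $\ck$ we have $3h_l\geq h^*_l+|\Delta_l|$ for all $l$. Together with Lemma~\ref{lem:split} this gives
\begin{equation}\label{eq:al}
a_l\leq3\phi_{l,1}(|\Delta_l|)\leq Cd_1(h,h^*).
\end{equation}
Also $d_1(h,h^*)\leq\sum_la_l$, directly from the definition. By \eqref{eq:c3}, $|\Psi(h)|\leq C\sum_la_l$, which proves the first assertion.

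List the indices $l\in A$ with $\Delta_l\neq0$ in decreasing order of $|\Delta_l|$. Fix an index $k$ in this list, and let $D$ consist of $k$ and the indices after it. Let $v_l=\Delta_l$ for $l\in D$, and $v_l=0$ otherwise, so that $|v|\leq(q+1)|\Delta_k|$. The hypothesis gives $v\cdot\Psi(h)\leq(q+1)\sigma|\Delta_k|$. On the other hand,
\[
v\cdot\Psi(h)=P\frac{(v\cdot X)^2}{h\cdot X}+\sum_{l\notin D}P\frac{(v\cdot X)\Delta_lX_l}{h\cdot X}
\geq c|\Delta_k|a_k-C|\Delta_k|\sum_{l\notin D}a_l .
\]
For the first term we used \eqref{eq:c2} with $s=2$, $p=1$, and then \eqref{eq:c1} to replace $X_k^2$ by $X_k$. For the second we used \eqref{eq:c3}. Hence $a_k\leq C(\sigma+\sum_{l\notin D}a_l)$.

A nonzero term in this sum belongs to an index outside $A$ or to an earlier index in the list. Induction along the list gives $\sum_la_l\leq C(\sigma+\sum_{l\notin A}a_l)$, and \eqref{eq:al} completes the proof.
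\end{proof}

\begin{lemma}\label{lem:theta}
As $n\to\infty$, the expectation of
\[
\theta_n=\sup_{h\in\ck}\frac{|\Psi_n(h)-\Psi(h)|}{d_1(h,h^*)+n^{-1/2}}
\]
tends to zero, uniformly in $h^*$, $N$ and $m$.
\end{lemma}

\begin{proof}
On $\ck$ we have $|z_h|\leq3|w_h|$. So the functions $\delta X_kz_h$ with $d_1(h,h^*)\leq t$ have the envelope $3\delta|X|\bar w_t$, where $0\leq\bar w_t\leq1$ and $P\bar w_t\leq Ct$. With $R=u_0+\cdots+u_q\geq|X|$,
\[
P[|X|^2\bar w_t^2]\leq\omega(t)^2:=Ct^{1/2}+\ee[R^21_{\{R^2>t^{-1/2}\}}],
\]
and $\omega(t)\to0$ as $t\to0$. By Lemma~\ref{lem:max}, the expected supremum of $|\Psi_n-\Psi|$ over these $h$ is at most $C\omega(t)/\sqrt n$. Use this with $t=n^{-1/4}$, and with $t=1$ for the remaining $h$. It follows that $\ee\theta_n\leq C\omega(n^{-1/4})+Cn^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:idiv}]
Let $g$ be the minimizer of $F$ over $\ck$. Write $\Delta=g-h^*$ and $d=d_1(g,h^*)$. By the Kuhn--Tucker conditions, $\partial_lF(g)\geq0$ for all $l$, with equality unless $g_l=h^*_l/2$, in which case $\Delta_l\leq0$. Thus $\Delta_l\,\partial_lF(g)\leq0$. With \eqref{eq:gradient} we obtain, for all $l$,
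\begin{align}
\Delta_l\Psi_l(g)&\leq|\Delta_l|\big(|\xi_l|+\theta_n(d+n^{-1/2})\big),\label{eq:kt1}\\
\xi_l&\leq\Psi_l(g)+\theta_n(d+n^{-1/2}).\label{eq:kt2}
\end{align}

(i) Apply Lemma~\ref{lem:invert} with $A=\{0,\ldots,q\}$. If $\theta_n$ is below a sufficiently small constant, \eqref{eq:kt1} gives $d\leq C(|\xi|+n^{-1/2})$. The hypothesis implies $n>9K^2$. By Lemmas~\ref{lem:split} and~\ref{lem:theta} and the bound on $\ee|\xi|^2$, we therefore have $\max_k\phi_{k,1}(|\Delta_k|)\leq K/\sqrt n$ outside an event of probability at most $\gamma(K)$, for a function $\gamma$ as in the statement.

If $h^*_k>0$, then $\phi_{k,1}(h^*_k/2)\geq\beta_1/3>K/\sqrt n$ by \eqref{eq:relative}, and so $g_k>h^*_k/2$. None of the constraints that distinguish $\ck$ from $\ch$ is then active, and $g=\hat h$ by convexity.

(ii) For $\lambda>0$, consider the event
\[
E=\big\{\sqrt n\,\xi_k>1,\ \ \sqrt n\,|\xi_l|<\lambda\ \text{ for all } l\neq k\big\}.
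\]
Suppose that $E$ occurs and that $\theta_n\leq\lambda$. Apply Lemma~\ref{lem:invert} with $A=\{l:l\neq k\}$. For small $\lambda$, \eqref{eq:kt1} gives $d\leq C(\lambda n^{-1/2}+\phi_{k,1}(|\Delta_k|))$. By \eqref{eq:kt2} and the first assertion of Lemma~\ref{lem:invert},
\[
n^{-1/2}<\xi_k\leq Cd+\lambda n^{-1/2}\leq C'\big(\lambda n^{-1/2}+\phi_{k,1}(|\Delta_k|)\big),
\]
where $C'$ does not depend on $\lambda$. Fix a small $\lambda\leq1/(2C')$. Then $\phi_{k,1}(|\Delta_k|)\geq n^{-1/2}/(2C')$. If $\hat h\in\ck$, then $\hat h=g$. By Lemma~\ref{lem:theta} it only remains to show that $\pp(E)$, which does not depend on $h^*$, is bounded away from zero for large $n$.

Take any sequence of pairs $(N,m)$ with $n\to\infty$. The eigenvalues of $P[XX^\top]$ lie between $\var(u)/(q+1)$ and $(q+1)\ee u^2$. Along a subsequence this matrix therefore converges to a positive definite $G$. The law of large numbers, applied to the groups in the proof of Lemma~\ref{lem:max}, gives $P_n[XX^\top]\to G$ in probability. Also $\max_{ij}|X^{ij}|^2/n\to0$ in probability, because $\ee u^2<\infty$. Lindeberg's theorem, applied conditionally on the inputs, yields
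\begin{equation}\label{eq:clt}
\sqrt n\,\xi\stackrel{d}{\to}N(0,\var(\delta)G).
\end{equation}
Since $E$ corresponds to a nonempty open set, $\liminf\pp(E)>0$ along the subsequence. Hence $\pp(E)$ cannot tend to zero along any sequence with $n\to\infty$.
\end{proof}

\subsection{The square law for the sample size}

Here $h^*$ is an interior point of $\ch$, as in \cite{fs2019}. Call an estimate $h$ \emph{$\epsilon$-accurate} if $|h_k-h^*_k|\leq\epsilon h^*_k$ for all $k$. The numbers $\beta_p$ depend on $h^*$ and $N$, but not on $m$.

\begin{corollary}\label{cor:square}
Assume Conditions~\ref{cond:fisher} and~\ref{cond:inverse}. Let $h^*$ be an interior point, $0<\epsilon\leq1/2$, $K\geq1$ and $n_p=(\epsilon\beta_p)^{-2}$.
\begin{enumerate}
\item[(i)] If $n\geq4K^2n_2$, then $\tilde h$ is $\epsilon$-accurate with probability at least $1-C/K$. If $n\leq cn_2$, no estimator is $\epsilon$-accurate with probability above $2/3$ both at $h^*$ and at the point obtained by multiplying a suitable coefficient by $1+5\epsilon$.
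\item[(ii)] If $n\geq4K^2n_1$, then $\hat h$ is $\epsilon$-accurate with probability at least $1-\gamma(K)$. If $n_0\leq n\leq cn_1$, it fails to be so with probability at least $c$.
\item[(iii)] $n_2\leq n_1\leq\epsilon^2n_2^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $n\geq4K^2n_p$, then \eqref{eq:relative} gives $K/\sqrt n\leq\epsilon\beta_p/2<\phi_{k,p}(\epsilon h^*_k)$ for all $k$. Also $\sqrt n\,\beta_p\geq4K$. The positive statements now follow from Theorems~\ref{thm:upper} and~\ref{thm:idiv}(i).

For the negative statements, let $k$ attain the minimum in $\beta_p$. For $p=2$, take $r=5\epsilon h^*_k$ in Theorem~\ref{thm:lower}. The total variation distance is at most $C(n/n_2)^{1/2}\leq1/3$. Accuracy at one point excludes accuracy at the other, because $(1-\epsilon)(1+5\epsilon)>1+\epsilon$. For $p=1$, accuracy implies $\hat h\in\ck$ and $\phi_{k,1}(|\hat h_k-h^*_k|)\leq n_1^{-1/2}$, and Theorem~\ref{thm:idiv}(ii) applies. Part (iii) is \eqref{eq:interp}.
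\end{proof}

Thus, at any sufficiently high confidence level, the optimal sample size is of order $n_2$ and that of $\hat h$ is of order $n_1$. The exponent two in (iii) is attained in Examples~\ref{ex:small} and~\ref{ex:delay}.

\subsection{Asymptotics for $N\to\infty$, uniformly in the order}

The induction in Lemma~\ref{lem:invert} produces constants that grow with $q$. We now show that the square law for asymptotic variances has constants free of $q$.

Let $h^*$ be an interior point. In this subsection $\tau=\infty$, so that $X=(u_0,\ldots,u_q)^\top$, and the $\beta_p$ are defined accordingly. Put $H=\ee[XX^\top/S]$ and $J=\ee[XX^\top/S^2]$. As $N\to\infty$, the covariance of the normal limit of $\sqrt n(\hat h-h^*)$ in \cite{fs2019} is
\[
\Sigma=\var(\delta)\,H^{-1}\ee[XX^\top]H^{-1}.
\]
Indeed, Theorem~\ref{thm:idiv}(i), \eqref{eq:gradient} and Lemma~\ref{lem:theta} give $(H+o_{\pp}(1))(\hat h-h^*)=\xi+o_{\pp}(n^{-1/2})$, and \eqref{eq:clt} applies. Under Condition~\ref{cond:fisher}, the inverse Fisher information per observation is $\Sigma^\circ=(\mathcal JJ)^{-1}$. We compare the largest relative variances
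\[
V=\max_k\frac{\Sigma_{kk}}{(h^*_k)^2},\qquad V^\circ=\max_k\frac{\Sigma^\circ_{kk}}{(h^*_k)^2}.
\]

\begin{theorem}\label{thm:variance}
Assume Condition~\ref{cond:fisher}. For all $q\geq1$ and all interior $h^*$,
\[
V\asymp\beta_1^{-2},\qquad V^\circ\asymp\beta_2^{-2},\qquad\text{and hence}\qquad cV^\circ\leq V\leq C(V^\circ)^2,
\]
with constants that depend only on the laws of $u$ and $\delta$.
\end{theorem}

\begin{proof}
We write $h$ for $h^*$. By \eqref{eq:c2},
\[
1/(J^{-1})_{kk}=\min\{v^\top Jv:v_k=1\}\asymp J_{kk},
\]
which gives $V^\circ\asymp\beta_2^{-2}$. The eigenvalues of $\ee[XX^\top]$ are at least $\var(u)$, so $\Sigma_{kk}\geq c\,((H^{-1})_{kk})^2\geq c/H_{kk}^2$. By \eqref{eq:c3}, $h_kH_{kk}\leq C\,\ee[h_ku_k/S]$. Hence $V\geq c\beta_1^{-2}$.

The upper bound for $V$ comes from a maximum principle. Let
\[
\varphi(s)=\ee e^{-su},\qquad\mu(s)=-\frac{\varphi'(s)}{\varphi(s)},\qquad L(t)=\ee e^{-tS}=\prod_j\varphi(th_j),
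\]
and write $\mu_0=\mu(0)=\ee u$. The function $-\mu'(s)$ is the variance of an exponential tilt of $u$, so it is continuous and strictly positive on $[0,\infty)$. Define
\[
W_{lj}=\int_0^\infty L(t)\,h_j\mu(th_j)\big(\mu_0-\mu(th_l)\big)\,dt\geq0 .
\]
By independence and $1/S=\int_0^\infty e^{-tS}dt$, we have $W_{lj}=\ee[(\mu_0-u_l)h_ju_j/S]$ for $j\neq l$.

Given $x\in\rr^{q+1}$, let $y_j=(H^{-1}x)_j/h_j$ and $z=\sum_jy_jh_ju_j/S$. Then $x_l=\ee[u_lz]$, and so
\begin{equation}\label{eq:generator}
x_l-\mu_0\ee z=\ee[(u_l-\mu_0)(z-y_l)]=\sum_jW_{lj}(y_l-y_j).
\end{equation}
Let $h_k$ be the smallest coefficient. Since $\mu(\cdot)$ is decreasing, $W_{lj}\geq W_{kj}$ for all $l$ and $j$. Subtract \eqref{eq:generator} at a minimum point of $y$ from \eqref{eq:generator} at a maximum point. With $\Lambda=\sum_jW_{kj}$ this gives
\[
\Lambda\,(\max y-\min y)\leq2|x|_\infty .
\]
Moreover $\mu_0\sum_jh_jy_j=\ee[Sz]=h\cdot x$, so a weighted average of the $y_j$ has modulus at most $|x|_\infty/\mu_0$. Therefore
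\begin{equation}\label{eq:sup}
|y|_\infty\leq(1/\mu_0+2/\Lambda)\,|x|_\infty .
\end{equation}

To bound $\Lambda$, use $\sum_jL(t)h_j\mu(th_j)=-L'(t)$ and integrate by parts. With the decreasing function $\ell(s)=\prod_{j\neq k}\varphi(sh_j/h_k)$ we get
\[
\Lambda=\int_0^\infty\ell(s)\varphi(s)(-\mu'(s))\,ds\geq c\int_0^1\ell(s)\,ds .
\]
On the other hand,
\[
\beta_1\leq\ee\frac{h_ku_k}{S}=\int_0^\infty\ell(s)(-\varphi'(s))\,ds\leq\mu_0\int_0^1\ell(s)\,ds+\ell(1)\leq(\mu_0+1)\int_0^1\ell(s)\,ds .
\]
So $\Lambda\geq c\beta_1$. By \eqref{eq:sup}, the $j$-th row $v$ of $H^{-1}$ satisfies $|v|\leq Ch_j/\beta_1$. Finally,
\[
\Sigma_{jj}=\var(\delta)\,\ee(v\cdot X)^2\leq\var(\delta)\,|v|^2\,\ee u^2\leq Ch_j^2\beta_1^{-2}.
\]
The last assertion of the theorem follows from \eqref{eq:interp}.
\end{proof}

\subsection{Asymptotics at the boundary}

We return to finite $N$ and fix $h^*\in\ch_0$ with $h^*_k=0$. Let $\nu$ be the number of nonzero coefficients, and $\nu'\geq1$ the number of those at lags below $k$. In this subsection the constants may depend on $h^*$. For $x\geq1$ define
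\[
R_p(a,x)=\begin{cases}x^{-1/a}&\text{if }0<a<p,\\ (x\log(ex))^{-1/p}&\text{if }a=p,\\ x^{-1/p}&\text{if }a>p,\end{cases}
\]
and put $R_p(a,x)=1$ for $x<1$.

\begin{proposition}\label{prop:boundary}
Assume Conditions~\ref{cond:fisher} and~\ref{cond:inverse}, and suppose that $\pp(u\leq x)\asymp x^\alpha$ for $0<x\leq1$, with $\alpha>0$. Let $n\to\infty$, with $N$ and $m$ otherwise arbitrary, and put
\begin{align*}
r_2&=\min\{R_2(\nu'\alpha,m),\ R_2(\nu\alpha,Nm)\},\\
r_1&=\min\{R_1(\nu'\alpha,\sqrt{m/N}),\ R_1(\nu\alpha,\sqrt{Nm})\}.
\end{align*}
Then $\tilde h_k=O_{\pp}(r_2)$, and for small $c$ no estimator of the $k$-th coefficient has error $o_{\pp}(r_2)$ under both $h^*$ and $h^*+cr_2e_k$. The estimator $\hat h_k$ is $O_{\pp}(r_1)$ but not $o_{\pp}(r_1)$.
\end{proposition}

\begin{proof}
By \eqref{eq:c1} with $b=h^*+re_k$,
\[
\phi_{k,p}(r)^p\asymp P\Big[1_{\{\tau\geq k\}}\Big(\frac r{r+S}\Big)^p\Big].
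\]
Given $\tau=i$, the variable $S$ is a sum of $\nu_i$ independent positive terms, where $\nu_i$ counts the nonzero coefficients at lags up to $i$. Hence $P(S\leq x\mid\tau=i)\asymp x^{\nu_i\alpha}$ for $x\leq1$. For $r\leq1$ it follows that
\[
P\Big[\Big(\frac r{r+S}\Big)^p\,\Big|\,\tau=i\Big]=\int_0^\infty\frac{p\,r^p\,P(S\leq x\mid\tau=i)}{(r+x)^{p+1}}\,dx\asymp\psi_{\nu_i\alpha}(r),
\]
where $\psi_a(r)$ equals $r^a$, $r^p\log(e/r)$ or $r^p$ according as $a<p$, $a=p$ or $a>p$. We have $\nu_k=\nu'$, $\nu_i\geq\nu'$ for $i\geq k$, and $\nu_i=\nu$ for $i\geq q$. Therefore
\[
\phi_{k,p}(r)^p\asymp N^{-1}\psi_{\nu'\alpha}(r)+\psi_{\nu\alpha}(r).
\]
Each $\psi_a$ is regularly varying at zero with positive index, and $R_p(a,x)$ is the order of the solution of $\psi_a(r)=1/x$. So for every fixed $K>0$, the solution of $\phi_{k,p}(r)=K/\sqrt n$ is of order $r_p$.

The statements about $r_2$ now follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}. For fixed $h^*$, the number $\beta_1$ is bounded away from zero uniformly in $N$. Theorem~\ref{thm:idiv}(i) then gives $\hat h_k=O_{\pp}(r_1)$ and $\pp(\hat h\in\ck)\to1$, and part (ii) gives the last assertion.
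\end{proof}

\section{Examples}\label{sec:examples}

In all examples the noise satisfies Conditions~\ref{cond:fisher} and~\ref{cond:inverse}. The first two show that the square law is sharp.

\begin{example}[A small coefficient]\label{ex:small}
Let $q=1$, $h^*=(1,\rho)$ with $0<\rho\leq1$, and $\pp(u\leq x)\asymp x^\alpha$ near zero with $\alpha<1$. The share of lag $0$ is at least $u_0/(u_0+u_1)$. By \eqref{eq:c1}, the $p$-th moment of the share of lag $1$ is of order $\ee(\rho/(\rho+u))^p\asymp\rho^\alpha$, for both $p=1$ and $p=2$. Thus $\beta_1\asymp\beta_2^2\asymp\rho^\alpha$, for every $N$ and also for $\tau=\infty$. It follows that $n_1\asymp\epsilon^2n_2^2$ and $V\asymp(V^\circ)^2$, while $n_2$ and $V^\circ$ tend to infinity as $\rho\to0$.
\end{example}

\begin{example}[Nearly a delay]\label{ex:delay}
Suppose that $\ee u^{-1}<\infty$, as for the uniform inputs on $(0.1,10)$ used in \cite{fs2019}. Let $q=1$ and $h^*=(1/N,1)$. The share of lag $0$ equals one if $\tau=0$, and is at most $u_0/(Nu_1)$ otherwise. The share of lag $1$ is at least $u_1/(u_0+u_1)$ if $\tau\geq1$. Hence $\beta_1\asymp\beta_2^2\asymp1/N$, and again $n_1\asymp\epsilon^2n_2^2$. For a given relative accuracy, $\tilde h$ needs a number of experiments that does not grow with $N$. At a sufficiently high confidence level, $\hat h$ needs a number proportional to $N$.
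\end{example}

\begin{example}[Zero coefficients]\label{ex:zero}
Proposition~\ref{prop:boundary} gives the following orders for the coefficient at lag $1$. The uniform law has $\alpha=1$, and the $\chi^2_1$ law has $\alpha=1/2$.
\begin{center}
\begin{tabular}{llll}
input law&$h^*$&optimal error&error of $\hat h_1$\\ \hline
uniform on $(0,1)$&$(1,0)$&$n^{-1}$&$(\sqrt n\log n)^{-1}$\\
$\chi^2_1$&$(1,0)$&$n^{-2}$&$n^{-1}$\\
$\chi^2_1$&$(1,0,1,1)$&$\min\{m^{-2},n^{-2/3}\}$&$\min\{N/m,n^{-1/2}\}$
\end{tabular}
\end{center}
In the last line the error is not a function of the product $Nm$, in contrast with the asymptotics of \cite{fs2019} at a fixed interior point. Moreover, additional data harm $\hat h_1$. Its error is of order $m^{-1}$ for $N=3$, and grows to order $m^{-2/3}$ when the same $m$ experiments are continued up to $N\asymp m^{1/3}$. The optimal error is of order $m^{-2}$ in both cases.
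\end{example}

The last example satisfies the hypotheses of \cite[Proposition~4.4]{fs2019}, where the experiments are i.i.d.\ but the inputs within an experiment may be dependent.

\begin{example}[Dependent inputs]\label{ex:dependent}
Let $N=q=1$ and $(U_{0j},U_{1j})=(\zeta_j,\zeta_j^2)$, where the $\zeta_j$ are i.i.d.\ copies of a variable $\zeta$ with values in $(0,1]$. The regressors are $(\zeta_j,0)^\top$ and $(\zeta_j^2,\zeta_j)^\top$. Let $h^*=(1,\rho)$ with $0<\rho\leq1$.

Suppose that $\hat h$ is $\frac12$-accurate. It is then an interior point, so $\Psi_n(\hat h)=\xi$ by \eqref{eq:gradient}. Write $\hat h-h^*=\lambda\hat h+\lambda'e_1$, where $\lambda'=\hat h_1/\hat h_0-\rho$ satisfies $|\lambda'|\leq2\rho$. Then
\[
\xi=\lambda P_n[\delta X]+\lambda'P_n\Big[\delta\frac{XX_1}{\hat h\cdot X}\Big].
\]
The entries of $XX_1/(\hat h\cdot X)$ are at most $2$, so $|\det(\xi,P_n[\delta X])|\leq C\rho\,(P_n\delta)^2$. This determinant does not involve $\rho$. Multiplied by $\sqrt m$ it has a nondegenerate normal limit, because $P[XX^\top]$ is positive definite and $PX\neq0$. Hence $\hat h$ is $\frac12$-accurate with probability tending to zero if $m\to\infty$ and $m\rho^2\to0$.

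Now estimate $h^*_0$ by the average of all $Y_{0j}/\zeta_j$. Estimate $h^*_1$ by the average of $Y_{1j}/\zeta_j=(h^*_0\zeta_j+h^*_1)\delta_{1j}$ over the $K$ experiments with the smallest $\zeta_j$. If $m\pp(\zeta\leq\rho/4)\geq2K$, then with probability at least $1-C/K$ all these $\zeta_j$ are at most $\rho/4$. By Chebyshev's inequality, this estimator is therefore $\frac12$-accurate with probability at least $1-C/K$, at every interior $h^*$ with $h^*_1\geq\rho h^*_0$.

For $\pp(\zeta\leq x)=1/\log(e/x)$, a number of experiments of order $\log(e/\rho)$ thus suffices, whereas $\hat h$ needs at least order $\rho^{-2}$. Since $\pp(\zeta\leq x)$ can tend to zero arbitrarily slowly, no function can take the place of the square in Corollary~\ref{cor:square}.
\end{example}

\section{Conclusions}

For i.i.d.\ strictly positive inputs, and under the stated conditions on the noise, we found the local minimax error of every coefficient of a nonnegative moving average, and a convex criterion that attains it. The error of the I-divergence estimator is given by the same equation, with the $L^2$ norm replaced by the $L^1$ norm. The sample size that this estimator needs for a given relative accuracy can therefore be reduced at most to its square root, up to constants, and for some systems this reduction is achieved. Two questions remain open. We bound the error of $\hat h$ from above only when $\sqrt n\,\beta_1$ is large, and we obtain constants independent of $q$ only for the asymptotic variances.

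\end{document}
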